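# Class-wise Generalization Error: a Characterization of the Attainable Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers overfit some classes much more than others. Existing class-wise bounds measure this disparity for a given algorithm, but they do not say how much of it is unavoidable. We answer this question for realizable classification. For every hypothesis class with $k$ labels and every sample size, we determine which vectors of class-generalization errors a single learner can guarantee, up to a factor $O(\log k)$. The answer is a convex region, described by a weighted combinatorial parameter that we call the needle dimension. For guarantees that hold on all classes at once with constant probability, the factor $\log k$ is optimal. One-versus-all and pairwise dimensions can both be wrong by a factor of order $k$, up to this logarithm. The proof combines information-theoretic arguments with the polynomial method. We also show that linear classifiers cannot be learned with equal generalization at the optimal rate: even with balanced classes, every learner has a class whose worst-case error is $\Omega(k)$ times the minimax average error. Further applications concern class-wise conditional mutual information and label shift.

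## 1 Introduction

Realizable classification is now well understood when performance is a single number. The optimal error from $n$ examples is of order $d/n$, where $d$ is the VC dimension for two labels (Haussler et al., 1994) and the DS dimension in general (Daniely & Shalev-Shwartz, 2014; Brukhim et al., 2022; Pabbaraju, 2026). This average can hide large differences. Laakom et al. (2024) observed that the generalization gap of a network varies several-fold across the classes of one dataset. They introduced the class-generalization error, bounded it by information measures, and asked how equal generalization among the classes could be ensured.

**Which class-wise errors can be guaranteed together?** Two examples, worked out in Section 3, show that familiar dimensions do not decide this.

In the first, one class can be confused with each of the other $k-1$ classes, at one point each. Its one-versus-all VC dimension is $k-1$. Yet no class needs to generalize badly, because the learner can resolve every doubt in favor of that class and spread the mistakes over the others.

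In the second, the hypotheses are linear classifiers in $\mathbb R^d$. Every pair of classes has dimension $O(d)$, and the model has $O(d)$ parameters per class. Yet for every learner, some class behaves as if its dimension were $kd$.

Thus *the difficulty of a class depends on how many of its mistakes can be passed to other classes, and at what exchange rate.* This paper identifies the structure that governs these exchanges. Related work is discussed in Appendix A. Our contributions are as follows.

- We define the needle dimension $D_n(\lambda)$ for a vector $\lambda$ of class weights. Up to a factor $O(\log k)$, a vector $b$ of class-wise error budgets is attainable if and only if $\langle\lambda,b\rangle\ge D_n(\lambda)$ for all $\lambda$ (Theorems 1 and 2). The factor does not depend on the hypothesis class, the sample size, or the budgets.
- We obtain the guarantee for all classes simultaneously with high probability, and show that the logarithm is then necessary (Theorem 3).
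- We evaluate the region for classes defined by a confusion graph, and determine the worst-class error of linear classifiers (Section 3).
- We characterize, up to the same factor, the class-wise information that interpolating learners must reveal and the minimax risk under label shift (Section 4).

**Notations:** The label set $\mathcal Y$ has size $k\ge2$. Logarithms are natural, and $c,C$ denote positive universal constants, which we do not optimize. Class weights are vectors $\lambda\in(0,\infty)^{\mathcal Y}$, with largest entry $\lambda_{\max}$. We write $I-x$ for $I\setminus\{x\}$. Measurability of learners is assumed as usual, and is automatic on countable domains.

## 2 Class-Generalization Region

### 2.1 Realizable setting

Let $\mathcal H$ be a class of functions, possibly partial, from $\mathcal X$ to $\mathcal Y$. A *pattern* on a finite set $T\subseteq\mathcal X$ is the restriction to $T$ of a hypothesis defined on all of $T$. A distribution $P$ is *realizable* if some $h\in\mathcal H$ satisfies $h(X)=Y$ almost surely.

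A learner receives $n$ independent examples from $P$ and outputs an arbitrary classifier $\hat h$, possibly at random. Write
$$e_y(\hat h)=P\big(Y=y,\ \hat h(X)\ne y\big).$$
If the learner interpolates its sample, the super-sample class-generalization error of Laakom et al. (2024) for the 0–1 loss is
$$\overline{\mathrm{gen}}_y=\mathbb E\,e_y(\hat h)\,/\,P(Y=y).$$

**Definition 1** (attainable budgets). A vector $b\in(0,\infty)^{\mathcal Y}$ is *attainable* at sample size $n$ if some learner satisfies
$$\mathbb E\,e_y(\hat h)\le \frac{b_y}{n+1}\qquad\text{for every }y\in\mathcal Y\text{ and every realizable }P .$$
Let $\Gamma_n(b)$ be the infimum of all $\Gamma$ such that $\Gamma b$ is attainable.

An interpolating learner that attains $b$ has $\overline{\mathrm{gen}}_y\le b_y/n^y$, where $n^y=nP(Y=y)$. So $b_y$ plays the role of a dimension for class $y$. Asking for the same error on all classes, at given class frequencies, corresponds to budgets proportional to those frequencies.

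### 2.2 Needle dimension

**Definition 2** (needle cube). A *needle cube* consists of

- disjoint finite blocks $X_1,\dots,X_a\subseteq\mathcal X$, with union $T$;
- labelings $f,g:T\to\mathcal Y$ that differ at every point;
- a nonempty set $Q\subseteq X_1\times\dots\times X_a$.

These must satisfy two conditions for every $q\in Q$.

1. The labeling $h_q$ that equals $f$ on the *needles* $q_1,\dots,q_a$, and $g$ on the rest of $T$, is a pattern.
2. For every block $c$, the following set of *alternatives* is nonempty:
$$\mathrm{Alt}_c(q)=\{x\in X_c-q_c:\ \text{replacing }q_c\text{ by }x\text{ gives an element of }Q\}.$$

A learner that has not seen a needle can risk missing it, or it can predict $f$ on all the alternatives as well. The cheaper option determines the value of the block.

**Definition 3** (needle dimension). For class weights $\lambda$, the *value* of block $c$ is
$$w_c=\min_{q\in Q}\ \min\Big\{\lambda(f(q_c)),\ \sum_{x\in \mathrm{Alt}_c(q)}\lambda(g(x))\Big\}.$$
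The *needle dimension* $D_n(\lambda)$ is the largest total value $\sum_c w_c$ of a needle cube on at most $n+1$ points, and is $0$ if there is no such cube. For a budget vector $b$, set
$$\kappa_n(b)=\sup_{\lambda}\ \frac{D_n(\lambda)}{\langle\lambda,b\rangle}.$$

**Remark 1.** Shattered sets give needle cubes. Suppose that $|J|\le n+1$ and that all $2^{|J|}$ choices between $f(x)$ and $g(x)$ are patterns on $J$. Let $\beta_x=\min\{\lambda(f(x)),\lambda(g(x))\}$. Sort the points by decreasing $\beta_x$ and make consecutive pairs into blocks. This gives
$$D_n(\lambda)\ \ge\ \tfrac12\Big(\sum_{x\in J}\beta_x-\lambda_{\max}\Big).\tag{1}$$

**Lower bound.** Every needle cube forces a weighted sum of class errors to be large.

**Theorem 1.** For every $\lambda$ and every learner, there is a realizable $P$ with
$$\sum_y\lambda(y)\,\mathbb E\,e_y(\hat h)\ \ge\ \frac{D_n(\lambda)-\lambda_{\max}}{8(n+1)}.$$

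The proof is given in Appendix B.1.

**Characterization.** Our main result says that these averaged constraints are the only obstructions, up to a logarithm.

**Theorem 2** (attainable region). For every $\mathcal H$, every $n$, and every $b\in[1,\infty)^{\mathcal Y}$,
$$\frac{\kappa_n(b)-1}{8}\ \le\ \Gamma_n(b)\ \le\ C\,\big(\kappa_n(b)+1\big)\log k .$$
The upper bound is achieved by a deterministic interpolating learner.

The difficulty lies in the upper bound. A learner may fail on a class that depends on the target hypothesis, whereas $\lambda$ and the needle cube are fixed. The proof, in Appendices B.2–B.4, has three steps.

1. If the budgets cannot be met, we obtain a random pattern together with a random class on which that pattern is hard.
2. We reveal the pattern in random order. The hard class carries at most $\log k$ nats, and the relevant likelihood ratios at each point can be truncated at $k^2$. So, during a typical window containing a $1/O(\log k)$ fraction of the points, the resulting posterior quantities are stable. The posterior of the hard class then supplies $\lambda$, and every point can be reduced to two labels.
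3. We extract a needle cube from this two-label problem. Each point has its own pair of costs, and these may span arbitrarily many scales. This step treats all scales jointly and loses only a constant.

**All classes at once.** The same budgets can be met simultaneously with high probability.

**Theorem 3** (simultaneous guarantee). For $b\in[1,\infty)^{\mathcal Y}$, there is an interpolating learner with the following property. For every realizable $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$e_y(\hat h)\le C\,\frac{(\kappa_n(b)+1)\,b_y\log k+\log(1/\delta)}{n}\qquad\text{for all }y .$$
Conversely, for all large $k$ and all $n\ge k\log k$, there is a class with $\kappa_n(\mathbf 1)\le1$ on which every learner has $\max_y e_y(\hat h)\ge c\log k/n$ with probability at least $1/2$, for some realizable $P$.

The proof is given in Appendix B.5.

## 3 Evaluations

We now return to the two examples of Section 1. The proofs are in Appendix C.

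**Confusion graphs.** Let $G$ be a loopless multigraph on $\mathcal Y$ with at most $n+1$ edges. The points are its edges, and $\mathcal H$ contains every way of labeling each edge by one of its endpoints. Let $E(A)$ be the set of edges inside $A\subseteq\mathcal Y$.

**Proposition 1.** For $b\in[1,\infty)^{\mathcal Y}$, let $\rho=\max_{A\neq\emptyset}|E(A)|/\sum_{y\in A}b_y$. Then $(\rho-1)/2\le\kappa_n(b)\le\rho$.

Here the budgets of each group of classes must cover the confusions inside that group. A star has $\kappa_n(\mathbf 1)\le1$, although its center has one-versus-all dimension $k-1$. A $\Delta$-regular graph has $\rho=\Delta/2$ for $b=\mathbf 1$, even if its girth is so large that every small group induces a forest. Hence the region cannot be determined by examining a bounded number of classes at a time.

**Linear classifiers.** Let $\mathcal H$ consist of the maps $x\mapsto\arg\max_y(\langle u_y,x\rangle+u_y')$ on $\mathbb R^d$, left undefined at ties.

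**Proposition 2.** Let $d\ge4$ and $n\ge k^2d$. Some learner has expected test error at most $k(d+1)/(n+1)$ on every realizable distribution. However, for every learner there are a realizable distribution with equally likely classes and a class $y$ such that
$$\mathbb E\,P\big(\hat h(X)\ne y\mid Y=y\big)\ \ge\ c\,\frac{k^2d}{n}.$$

With balanced classes, the error on one class is at most $k$ times the average error. So the minimax worst-class error is $\Theta(k^2d/n)$, and no learner improves on that trivial factor $k$ by more than a constant.

## 4 Other applications

### 4.1 From class-generalization error to class-wise information

In the super-sample setting, uniform signs $U_i$ select the training examples from $n$ independent pairs $Z_{[2n]}=(Z_i^\pm)_{i\le n}$. The tightest bound of Laakom et al. (2024) uses the variables
$$\Delta_yL_i=\mathbb 1_{\{Y_i^-=y\}}\ell(\hat h,Z_i^-)-\mathbb 1_{\{Y_i^+=y\}}\ell(\hat h,Z_i^+).$$
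For the 0–1 loss, let $\mathcal I_y=\sum_iI(\Delta_yL_i;U_i\mid Z_{[2n]})$ be the total information revealed on class $y$.

**Corollary 1.** For $b\in[1,\infty)^{\mathcal Y}$,
$$c\,(\kappa_n(b)-1)\ \le\ \inf\ \sup_P\ \max_y\ \frac{\mathcal I_y}{b_y}\ \le\ C\,(\kappa_n(b)+1)\log k ,$$
where the infimum is over interpolating learners and the supremum is over realizable $P$.

### 4.2 Label shift and the sub-task problem

Suppose that the class frequencies change from $p_y$ in training to $p'_y$ in deployment. The deployed error is then $\sum_y\lambda(y)e_y(\hat h)$, with $\lambda(y)=p'_y/p_y$.

**Theorem 4** (class-weighted risk). For every $\mathcal H$, $n$ and $\lambda$,
$$\frac{D_n(\lambda)-\lambda_{\max}}{8(n+1)}\ \le\ \inf_{\text{learner}}\ \sup_{P\text{ realizable}}\ \sum_y\lambda(y)\,\mathbb E\,e_y(\hat h)\ \le\ C\,\frac{(D_n(\lambda)+\lambda_{\max})\log k}{n+1}.$$

The factor between the bounds does not depend on the ratios of the weights. By continuity, the theorem therefore also covers zero weights. This includes the sub-task problem of Laakom et al. (2024), where only some classes occur at deployment. Corollary 1 and Theorem 4 are proved in Appendix D.

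## 5 Conclusion & Future Work

We characterized the jointly attainable class-generalization errors of every realizable classification problem, up to a factor $O(\log k)$, for budgets of at least one mistake per class. Equal generalization is possible when mistakes can be moved cheaply between classes, and needle cubes describe when they cannot.

Three questions remain open. The logarithm is necessary in Theorem 3, but we do not know its optimal replacement in Theorems 2 and 4. Our learners are not computationally efficient. Finally, our results assume realizability, and the corresponding region under label noise is unknown.

## A Appendix: Related work

**Dimensions for multiclass learning.** The closest results concern the average error. One-inclusion learners are due to Haussler et al. (1994). Daniely & Shalev-Shwartz (2014) introduced the DS dimension, Brukhim et al. (2022) showed that it characterizes learnability, and Charikar & Pabbaraju (2023) extended it to lists. Pabbaraju (2026) obtained the optimal rates by building on the polynomial method of Hanneke et al. (2026). The set $Q$ in Definition 2 is a pseudo-cube in the sense of these papers, with positions in place of labels. Lemma 2 below is their algebraic argument, adapted to weights and distributions.

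**Class-dependent analysis.** Laakom et al. (2024) bound the class-wise error of a given algorithm. For two labels, Natarajan (1987) studied learning with one-sided error, and Helmbold et al. (2000) studied online trade-offs between the two kinds of mistakes. Kamalaruban & Williamson (2018) and Kalan & Kpotufe (2024) give cost-sensitive and Neyman–Pearson rates for VC classes. Bressan et al. (2024) relate cost-sensitive and multi-objective guarantees in boosting. We know of no earlier characterization of the joint region for a general multiclass hypothesis class.

**Techniques.** In collaborative learning, weighted guarantees are turned into separate ones by reweighting, at a logarithmic cost (Blum et al., 2017; Chen et al., 2018; Nguyen & Zakynthinou, 2018). Applying this to Theorem 4 would cost a second logarithm, which Lemma 4 avoids. Stabilizing posteriors by revealing random coordinates is known as pinning (Montanari, 2008; Raghavendra & Tan, 2012). The half-sample argument in Lemma 5 is in the spirit of Haussler (1995). The link between error and loss-difference information for interpolating learners is due to Wang & Mao (2023).

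## B Appendix: Proofs of the Theorems in Section 2

We begin with two general tools.

**Lemma 1.** Let $Z_0,\dots,Z_m\ge1$ be a supermartingale taking finitely many values. The expected number of $j$ with $Z_{j+1}<Z_j/2$ is at most $6\,\mathbb E\log Z_0$.

*Proof.* The ratio $r=Z_{j+1}/Z_j$ has mean at most $1$, so
$$\mathbb E[r-1-\log r]\le\mathbb E[\log Z_j-\log Z_{j+1}].$$
The function $r-1-\log r$ is nonnegative, and exceeds $1/6$ for $r<1/2$. Sum over $j$. ∎

In a subset of a product space, a *$c$-line* is a maximal nonempty set of elements that agree outside coordinate $c$.

**Lemma 2.** Let $S=(S_1,\dots,S_a)$ be a random vector with finite support. Let $\ell_c\ge1$ be integers and let $w_c\ge0$. Let $\mathrm{miss}_c$ be the least probability that $S_c$ lies outside a list of at most $\ell_c$ symbols chosen from the other coordinates.

Call $J\subseteq[a]$ *rich* if the projection of the support to $J$ has a nonempty subset all of whose $c$-lines, $c\in J$, have more than $\ell_c$ elements. Then some rich $J$ satisfies
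$$\sum_{c\in J}w_c\ge\sum_cw_c\,\mathrm{miss}_c .$$

*Proof.* The empty set is rich. Let $W$ be the largest weight of a rich set. Identify symbols with distinct reals, and fix a subset $\Omega$ of the support. The *heavy set* of a monomial consists of the $c$ whose exponent is at least $\ell_c$. We claim that monomials with rich heavy sets span $\mathbb R^\Omega$.

Suppose a monomial has a heavy set $J$ that is not rich. By repeated deletion, order $\Omega|_J$ so that each element $v$ has a direction $c$ in which at most $\ell_c-1$ later elements share its line. Take an interpolating polynomial for the indicator that $z$ agrees with $v$ on $J-c$. Multiply it by $\prod(z_c-v'_c)$ over those later elements $v'$.

The result has degree less than $\ell_c$ in $z_c$, is nonzero at $v$, and vanishes at all later elements. These polynomials therefore span $\mathbb R^{\Omega|_J}$. Rewriting the $J$-part of the monomial in terms of them gives monomials with strictly smaller heavy sets. The claim follows by induction.

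Choose a basis of $\mathbb R^\Omega$ consisting of monomials with rich heavy sets. The functions that agree on each $c$-line $L$ with a polynomial of degree less than $\ell_c$ form a space of dimension $\sum_L\min(|L|,\ell_c)$. So $c$ is heavy in at least $\sum_L(|L|-\ell_c)_+$ basis monomials. Hence
$$\sum_cw_c\sum_{c\text{-lines }L\text{ of }\Omega}(|L|-\ell_c)_+\le W|\Omega| .$$
Apply this to $\Omega=\{s:\Pr(S=s)>t\}$ and integrate over $t>0$. The left side becomes $\sum_cw_c\,\mathrm{miss}_c$ and the right side becomes $W$. ∎

### B.1 Proof of Theorem 1

**Lemma 3.** Let $n\ge3$, and fix a needle cube on $T$ with $|T|\le n+1$. Let $P_0$ be a distribution of labeled points outside $T$, such that every $h_q$ extends to a hypothesis that is correct on $P_0$. Let $P_q$ give mass $1/(n+1)$ to each $(x,h_q(x))$, $x\in T$, and distribute the remaining mass according to $P_0$. Then every learner has, for some $q$,
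$$\sum_y\lambda(y)\,\mathbb E\,e_y(\hat h)\ge\frac{\sum_cw_c}{8(n+1)}\quad\text{under }P_q .$$

*Proof.* Let $\mathrm{err}(q,x)$ be the probability that the learner mislabels $x$ under $P_q$. For $x\in X_c$ put $\gamma(x)=\min\{\lambda(g(x)),w_c\}$. Draw $q\in Q$ with probability proportional to $\prod_c\gamma(q_c)$.

Condition on the $c$-line of $q$, and write it as $\{q^x:x\in L\}$, where $q^x$ has needle $x$. With $\sigma=\sum_{x\in L}\gamma(x)$, the element $q^x$ has conditional probability $\gamma(x)/\sigma$. Definition 3 gives $\sigma-\gamma(x)\ge w_c$ for all $x\in L$.

For distinct $x,x'\in L$, the sample laws under $q^x$ and $q^{x'}$ coincide on samples that avoid both points. Those samples have probability $(1-\frac2{n+1})^n\ge\frac18$. The two labelings differ at $x$, so
$$\mathrm{err}(q^x,x)+\mathrm{err}(q^{x'},x)\ge\tfrac18 .$$
Multiply by $w_c\gamma(x)\gamma(x')/\big(\sigma(\sigma-\gamma(x))\big)$ and sum over ordered pairs:
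$$\frac{w_c}8\le\sum_{x\in L}\frac{\gamma(x)}\sigma\Big[w_c\,\mathrm{err}(q^x,x)+\sum_{x'\in L-x}\gamma(x')\,\mathrm{err}(q^x,x')\Big].$$
The bracket is at most $\sum_{z\in X_c}\lambda(h_{q^x}(z))\,\mathrm{err}(q^x,z)$. Average over lines and sum over $c$. ∎

To prove Theorem 1, take a cube attaining $D_n(\lambda)$. Each block has value at most $\lambda_{\max}$, so we may assume that there are at least two blocks. Then $n+1\ge4$.

Fix a needle $x_0$ of the first block, keep the $q$ with $q_1=x_0$, and delete that block. The other values do not decrease. Apply Lemma 3 with $P_0$ the point mass at $(x_0,f(x_0))$. ∎

### B.2 Reduction to two labels per point

A *binary prior* is a distribution $\nu$ of patterns on a finite set $Z$ in which each $x$ takes only two specified labels. Given weights $\lambda$, name them $f(x)$ and $g(x)$ so that
$$\alpha_x:=\lambda(f(x))\ \ge\ \beta_x:=\lambda(g(x)).$$
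Write $V_x=1$ for $f(x)$ and $V_x=0$ for $g(x)$. The *leave-one-out risk* of $\nu$ is
$$R_\lambda(\nu)=\sum_{x\in Z}\mathbb E\min\{\alpha_xp_x,\ \beta_x(1-p_x)\},\qquad p_x=\Pr(V_x=1\mid V_{Z-x}).$$

For the next lemma, let $\nu$ be any distribution of patterns on a finite set $T$. Let $(V,V')$ be an exchangeable pair of patterns on $T$ that differ at exactly one point $X$. Put $Y=V(X)$ and $Y'=V'(X)$. The law of $V$ need not be $\nu$.

For a labeling $o$ of a subset of $T$, and a point $x$ outside that subset, define
$$\nu(o,x,y)=\nu\{v\supseteq o,\ v(x)=y\},\qquad \phi(o,x,y,y')=\Pr(V\supseteq o,\ X=x,\ Y=y,\ Y'=y').$$
Let $\phi(o,x,y)=\sum_{y'}\phi(o,x,y,y')$. By exchangeability, $\phi(o,x,y,y')$ is symmetric in $y,y'$.

Give the points independent uniform times $\tau_x\in[0,1]$, independent of $(V,V')$. Set $I_t=\{x:\tau_x\le t\}$ and $O_t=V|_{I_t-X}$.

**Lemma 4.** Suppose that numbers $c_y>0$ and weights $\lambda_o$ satisfy the following.

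- (a) $\phi(o,x,y)\le c_y\,\nu(o,x,y)$ for all $o,x,y$.
- (b) $\lambda_o(y)\ge c_y/k$ for all $o,y$.
- (c) For an independent $t$ uniform on $[0,\frac12)$, with probability at least $7/8$,
$$\phi(O_t,X,Y)\le2\,\lambda_{O_t}(Y)\,\nu(O_t,X,Y).$$

Then for some $o$ there is a binary prior $\nu'$ on a subset of $T$ with $R_{\lambda_o}(\nu')\ge1/(6400\log k)$.

*Proof.* *A stable window.* Let $m=\lceil96\log k\rceil$ and $h=1/(2m)$. Where the denominator is positive, put
$$r(o,x,y,y')=\frac{c_y\,\nu(o,x,y)}{\phi(o,x,y,y')}\ge1,\qquad\bar r=\min\{r,k^2\}.$$
Condition on the times and on $(X,Y,Y')=(x,y,y')$. An observation $o$ is then followed by a later observation $o'$ with probability $\phi(o',x,y,y')/\phi(o,x,y,y')$. Summing over $o'$ shows that $r(O_s,x,y,y')$ is a supermartingale in $s$. So is its truncation $\bar r$.

Apply Lemma 1 along $s,s+h,\dots,s+mh$, and average over $s\in[0,h)$. With probability at least $1-12\log k/m\ge7/8$,
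$$\bar r(O_{t+h},X,Y,Y')\ge\tfrac12\,\bar r(O_t,X,Y,Y').\tag{2}$$
Call $(O_t,O_{t+h},X,Y,Y')$ *good* if (2) and the inequality in (c) hold, both as written and with $Y,Y'$ interchanged. By exchangeability this has probability at least $1/2$.

Let $J=I_{t+h}\setminus I_t$. Goodness does not involve $\tau_X$, so
$$\Pr(X\in J,\ \text{good})\ge h/2.\tag{3}$$

*A pairing rule.* For $y'\neq y$, define
$$K_{o,x}(y,y')=\frac{\phi(o,x,y,y')}{2\phi(o,x,y)}+\frac1{2k},$$
with $0/0=0$. The sum over $y'$ is at most $1$. For a good tuple $(o,o',x,y,y')$, conditions (b) and (c) give
$$\lambda_o(y)K_{o,x}(y,y')\ \ge\ \frac{c_y}{4r(o,x,y,y')}+\frac{c_y}{2k^2}\ \ge\ \frac{c_y}{4\bar r(o,x,y,y')}.$$
Together with (2), this yields
$$\lambda_o(y)\,K_{o,x}(y,y')\,\nu(o',x,y)\ \ge\ \tfrac18\,\phi(o',x,y,y').\tag{4}$$
The same holds with $y,y'$ interchanged.

*The binary prior.* Independently draw $\tilde V\sim\nu$, and reveal $t$, $I_t$, $J$ and $o=\tilde V|_{I_t}$. For each $x\in J$, independently reveal a set $E_x$. It is the unordered pair $\{\tilde V(x),y'\}$ with probability $K_{o,x}(\tilde V(x),y')$, and is $\{\tilde V(x)\}$ otherwise.

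Let $Z=\{x\in J:|E_x|=2\}$. Let $\nu'$ be the law of $\tilde V|_Z$ given everything revealed. This is a binary prior.

The revealed data and $\tilde V|_{Z-x}$ determine $o'=\tilde V|_{I_{t+h}-x}$. Given $o'$, the sets $E_z$ with $z\ne x$ are independent of $(\tilde V(x),E_x)$. Therefore
$$\mathbb E R_{\lambda_o}(\nu')=\mathbb E\sum_{x\in J}\sum_{o'}\sum_{\{y,y'\}}\min\big\{\lambda_o(y)K_{o,x}(y,y')\nu(o',x,y),\ \lambda_o(y')K_{o,x}(y',y)\nu(o',x,y')\big\}.$$
On the right, $o'$ ranges over labelings of $I_{t+h}-x$, and $o$ is its restriction to $I_t$.

Each unordered pair corresponds to two ordered pairs. So by (4) and (3), the right side is at least
$$\tfrac1{16}\Pr(X\in J,\ \text{good})\ge\frac1{64m}\ge\frac1{6400\log k}.\qquad∎$$

### B.3 From binary priors to needle cubes

**Proposition 3.** Every binary prior $\nu$ on at most $n+1$ points satisfies
$$R_\lambda(\nu)\le C\,(D_n(\lambda)+\lambda_{\max}).$$

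Fix $\lambda$ and drop it from $R_\lambda$. We use the universal constants
$$K_0=e^{49},\qquad\eta=\frac1{10K_0},\qquad\varepsilon=\frac{\eta^2}{128},\qquad K_1=\frac{12}\varepsilon .$$
Conditioning a binary prior, or deleting coordinates, gives a binary prior. The terms of $R(\nu)$ with $x\in Z'$ add up to the expected risk of the law of $V_{Z'}$ given the other coordinates. So it suffices to treat separately the points with $\alpha_x\le K_1\beta_x$ and those with $\alpha_x>K_1\beta_x$.

For the first kind, apply Lemma 2 with $S=V$, $\ell_x=1$ and $w_x=\beta_x$. A rich set is then shattered, so (1) gives
$$R(\nu)\le K_1\sum_x\beta_x\,\mathrm{miss}_x\le K_1\big(2D_n(\lambda)+\lambda_{\max}\big).$$

From now on, fix a set $Z$ and its label pairs, with $\alpha_x>K_1\beta_x$ for all $x\in Z$. All priors below live on subsets of $Z$ and use these pairs. Let $R^*$ be their largest risk, which is attained by compactness. Define
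$$L_1(\nu)=\mathbb E\sum_x\alpha_xV_x,\qquad L_0(\nu)=\mathbb E\sum_x\beta_x(1-V_x).$$
These are the losses of the two constant predictors. We first find a hard prior on which one of them is nearly optimal.

**Lemma 5.** Some prior $\nu$ satisfies $6R(\nu)\ge R^*+L_1(\nu)$ or $6R(\nu)\ge R^*+L_0(\nu)$.

*Proof.* Let $V$ have a law $\nu^*$ attaining $R^*$, and let $I$ be a uniformly random subset of its coordinates. For $x\notin I$ put $p_x=\Pr(V_x=1\mid V_I)$. The map $(I,x)\mapsto(I\cup\{x\},x)$ preserves the probability of the set, so
$$\mathbb E\sum_{x\notin I}\min\{\alpha_xp_x,\beta_x(1-p_x)\}=\mathbb E R(\nu^*|_I)\le R^*.$$
Let $J_1$ be the set of $x\notin I$ where the first term attains the minimum, and let $J_0$ contain the other $x\notin I$. Both are determined by $(I,V_I)$. Let $\nu_j$ be the law of $V_{J_j}$ given $I$ and all coordinates outside $J_j$. Then
$$\mathbb E[L_1(\nu_1)+L_0(\nu_0)]\le R^*,\qquad\mathbb E[R(\nu_1)+R(\nu_0)]=R^*/2 .$$
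Hence $\sum_{j=0,1}\mathbb E[6R(\nu_j)-R^*-L_j(\nu_j)]\ge0$, so some outcome has a nonnegative term. ∎

The next lemma converts the second alternative into the first.

**Lemma 6.** If $L_0(\nu)\le6R(\nu)$, then some prior $\nu'$ satisfies $R(\nu')\ge\eta\,\big(R(\nu)+L_1(\nu')\big)$.

*Proof.* Write $R=R(\nu)$ and $\theta_x=\beta_x/(2\alpha_x)$. Note that $K_0\theta_x\le1/2$.

*A stationary sweep.* Draw $V^{\mathrm{in}}\sim\nu$. Visit each point once, in nondecreasing order of $\alpha_x$. At $x$, let $v^0,v^1$ be the current pattern with its $x$-coordinate set to $0$ and $1$. Flip this coordinate with probability
$$\frac{\min\{\alpha_x\nu(v^1),\ \beta_x\nu(v^0)\}}{2\alpha_x\,\nu(\text{current pattern})}.$$
Each step is reversible for $\nu$, so every intermediate pattern has law $\nu$. A zero at $x$ is flipped with conditional probability at most $\theta_x$.

Let $Z_0=\{x:V^{\mathrm{in}}_x=0\}$, and let $V$ be the final pattern restricted to $Z_0$. Let $\mu$ be the law of $V$ given $V^{\mathrm{in}}$. Stationarity gives
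$$\mathbb E L_1(\mu)=R/2.\tag{5}$$

*A weighted chain rule.* Fix $V^{\mathrm{in}}$. For $x\in Z_0$ and $I\subseteq Z_0-x$, put
$$d(x,I)=\mathbb E_\mu\,\mathrm{kl}\big(\Pr\nolimits_\mu(V_x=1\mid V_I)\,\big\|\,\theta_x\big),$$
where $\mathrm{kl}$ is the binary KL divergence. By convexity, $d(x,I)$ increases with $I$. If $I$ consists of the points of $Z_0$ visited before $x$, the conditional probability is at most $\theta_x$. In that case $d(x,I)\le-\log(1-\theta_x)\le2\theta_x$.

For $s\ge0$, the set $U=\{x\in Z_0:\alpha_x>s\}$ is a final segment of the sweep. For any ordering of $U$, consider
$$\sum_{x\in U}d\big(x,\ (Z_0\setminus U)\cup\{\text{predecessors of }x\text{ in }U\}\big).$$
By the chain rule, this is the expected KL divergence of the law of $V_U$ given $V_{Z_0\setminus U}$ from $\bigotimes_{x\in U}\mathrm{Ber}(\theta_x)$. So it does not depend on the ordering. The sweep order bounds it by $\sum_{x\in U}2\theta_x$.

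Now order by independent uniform times on $Z_0$, and let $I$ be the set of points with time at most $1/2$. Independently of $I-x$, the point $x$ has time above $1/2$ with probability $1/2$. Its conditioning set then contains $I-x$. Thus $\sum_{x\in U}\mathbb E\,d(x,I-x)\le4\sum_{x\in U}\theta_x$.

Integrate over $s$ and then average over $V^{\mathrm{in}}$. With $p_x=\Pr_\mu(V_x=1\mid V_{I-x})$, we obtain
$$\mathbb E\sum_{x\in Z_0}\alpha_x\,\mathrm{kl}(p_x\|\theta_x)\le2\,\mathbb E\sum_{x\in Z_0}\beta_x=2L_0(\nu)\le12R.\tag{6}$$

*Conclusion.* We have $\mathrm{kl}(p\|\theta)\ge p\log(p/\theta)-p$, which is at least $48p$ when $p>K_0\theta$. By (6), such terms contribute at most $R/4$ to $\mathbb E\sum_x\alpha_xp_x$. By (5), the whole sum is $R/2$.

The remaining terms have $p_x\le K_0\theta_x\le1/2$, so $\beta_x(1-p_x)\ge\alpha_x\theta_x\ge\alpha_xp_x/K_0$. Since $p_x$ does not depend on whether $x\in I$,
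$$\mathbb E R(\mu|_I)\ge\frac R{8K_0},\qquad\mathbb E L_1(\mu|_I)=\frac R4 .$$
Therefore $\mathbb E\big[R(\mu|_I)-\eta(R+L_1(\mu|_I))\big]\ge0$, and some outcome $\nu'=\mu|_I$ works. ∎

**Lemma 7.** If $R(\nu)\ge\eta L_1(\nu)$, then $D_n(\lambda)\ge\frac\varepsilon4\big(\frac1{16}R(\nu)-\lambda_{\max}\big)$.

*Proof.* Write $R=R(\nu)$, and assume $R>0$. Regard a pattern $v$ as its set of ones. Call $x\in v$ *hidden* if
$$\alpha_x\nu(v)\le(2/\eta)\,\beta_x\,\nu(v-x).$$
We have $R=\sum_v\sum_{x\in v}\min\{\alpha_x\nu(v),\beta_x\nu(v-x)\}$. Pairs that are not hidden contribute at most $\eta L_1(\nu)/2\le R/2$. So the hidden points of $V\sim\nu$ have expected total $\alpha$-weight at least $R/2$.

*Forming blocks.* The *scale* of $x$ is the integer power of two $w$ with $w\le\alpha_x<2w$. For each scale that occurs, let $N_w(v)$ count the ones of $v$ at that scale. Reveal
$$M_w=2\big(N_w(V)+G_w\big),$$
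where the $G_w$ are independent and $\Pr(G_w=j)=2^{-j}$ for $j\ge1$.

Let $\nu'$ be the conditional law of $V$. If $\nu'(v)>0$, removing a one from $v$ halves the likelihood of the revealed numbers. So for $x$ hidden in $v$,
$$\nu'(v)\le\frac{4\beta_x}{\eta\,\alpha_x}\,\nu'(v-x).\tag{7}$$
Color the points of scale $w$ independently and uniformly with $M_w$ colors. The nonempty color classes are the blocks $X_c$. Let $\omega_c$ be the scale of block $c$. The distinct scales sum to at most $2\lambda_{\max}$, so
$$\mathbb E\sum_c\omega_c\le2L_1(\nu)+8\lambda_{\max}\le2R/\eta+8\lambda_{\max}.\tag{8}$$

Let $F_c$ be the event that $V\cap X_c$ is a single point and that this point is hidden. A given point of $V$ shares its block with another point of $V$ with probability at most $N_w(V)/M_w\le1/2$. Rounding $\alpha_x$ to its scale loses another factor of at most two. Hence
$$\mathbb E\sum_c\omega_c\,\nu'(F_c)\ge R/8.\tag{9}$$

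*Encoding blocks as symbols.* Fix the revealed numbers and the coloring, so that $V\sim\nu'$. Let $\delta=\min_x\beta_x$, and give each point $x$ exactly $\lceil\beta_x/\delta\rceil$ copies. If $V\cap X_c=\{x\}$, let $S_c$ be an independently and uniformly chosen copy of $x$. Otherwise let $S_c=\bot$.

Put $\ell_c=\lfloor\varepsilon\omega_c/\delta\rfloor$. For $x\in X_c$,
$$\beta_x<\alpha_x/K_1<\varepsilon\omega_c/6,\tag{10}$$
so $\ell_c\ge1$.

Condition on $V$ outside $X_c$ and on the other symbols. By (7), the probability that $F_c$ holds and that $S_c$ is one specified copy of $x$ is at most
$$\frac{4\beta_x}{\eta\alpha_x}\cdot\frac\delta{\beta_x}\le\frac{4\delta}{\eta\,\omega_c}.$$
So $\mathrm{miss}_c\ge\nu'(F_c)-4\varepsilon/\eta$. By (8), (9) and the choice of $\varepsilon$, some revealed numbers and coloring satisfy
$$\sum_c\omega_c\,\mathrm{miss}_c\ge R/16-\lambda_{\max}.$$

*Extracting the cube.* Lemma 2 gives a rich set $J$ with $\sum_{c\in J}\omega_c\ge R/16-\lambda_{\max}$. If $J$ is empty, there is nothing to prove. Otherwise, take a subset witnessing richness and delete its elements that contain $\bot$. Something remains, since every line has at least two elements and the $\bot$ coordinates can be replaced one at a time. Each remaining $c$-line has lost at most one element.

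Replace copies by their points, and call the resulting set $Q\subseteq\prod_{c\in J}X_c$. Each $q\in Q$ comes from a pattern whose ones in these blocks are exactly the points $q_c$. So $h_q$ is a pattern.

A point $x$ has at most $2\beta_x/\delta$ copies. Counting the symbols in an original line above $q$, including $\bot$, gives
$$\varepsilon\omega_c<\delta(\ell_c+1)\le\delta+2\beta_{q_c}+2\sum_{x\in\mathrm{Alt}_c(q)}\beta_x .$$
By (10), $\delta+2\beta_{q_c}\le\varepsilon\omega_c/2$. So the last sum is at least $\varepsilon\omega_c/4$. Also $\alpha_{q_c}\ge\omega_c$. Thus $Q$ is a needle cube in which block $c$ has value at least $\varepsilon\omega_c/4$. ∎

*Proof of Proposition 3.* Apply Lemma 5, followed by Lemma 6 if its second alternative holds. In either case we obtain a prior with $R(\nu)\ge\eta R^*/6$ and $R(\nu)\ge\eta L_1(\nu)$. Lemma 7 then gives $R^*\le C(D_n(\lambda)+\lambda_{\max})$. ∎

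### B.4 Proof of Theorem 2

Since all $b_y\ge1$, we have $\lambda_{\max}\le\langle\lambda,b\rangle$. If $\Gamma b$ is attainable, Theorem 1 gives $8\Gamma\langle\lambda,b\rangle\ge D_n(\lambda)-\langle\lambda,b\rangle$ for all $\lambda$. This proves the lower bound.

For the upper bound, fix $T$ with $|T|\le n+1$. A *node* is a pair $(v,y)$ consisting of a pattern on $T$ and a label. Nodes $(v,y)$ and $(v',y')$ are *adjacent in direction $x$* if $v$ and $v'$ differ exactly at $x$, with $v(x)=y$ and $v'(x)=y'$. Within a set of nodes, the *degree* of a node is the number of directions in which it has a neighbor.

**Claim.** Let $\Gamma\ge96\log k$. If some nonempty set of nodes has $\deg(v,y)\ge\Gamma b_y$ for all its members, then $\Gamma\le C(\kappa_n(b)+1)\log k$.

*Proof.* Draw a node $(V,Y)$ from this set with probability proportional to its degree. Draw $X$ uniformly among its directions, and $(V',Y')$ uniformly among its neighbors in direction $X$. Adjacency in a fixed direction splits into cliques, so the pair is exchangeable.

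Let $\nu$ be the law of $V$, and define
$$\pi_o(y)=\Pr(Y=y\mid V\supseteq o),\qquad c_y=\frac1{\Gamma b_y},\qquad\lambda_o(y)=c_y\Big(\pi_o(y)+\frac1k\Big).$$
If $o$ has probability zero, take $\pi_o$ uniform. Then $\langle\lambda_o,b\rangle=2/\Gamma$, and condition (b) of Lemma 4 holds.

Given $(V,Y)$, each value of $X$ has probability at most $c_Y$. Writing $o+(x,y)$ for the extension of $o$ by the label $y$ at $x$, we get
$$\phi(o,x,y)\le c_y\,\pi_{o+(x,y)}(y)\,\nu(o,x,y).\tag{11}$$
This gives condition (a).

To check (c), reveal $V$ in the order of the times $\tau_x$. Given $Y$ and the times, $1/\pi_o(Y)$ is a supermartingale along the successive observations $o$. The expected logarithm of its initial value is $H(Y)\le\log k$. By Lemma 1, the expected number of points whose revelation more than doubles $\pi_o(Y)$ is at most $6\log k$. Conditioning on the time of each point, this says
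$$\sum_x\int_0^1\Pr\Big(\pi_{o+(x,V(x))}(Y)>2\pi_o(Y)\ \text{ for }o=V|_{I_t-x}\Big)\,dt\le6\log k .$$
Given $(V,Y)$ and the times, $X=x$ has probability at most $1/\Gamma$. So for $t$ uniform on $[0,\frac12)$, the displayed event occurs at $x=X$ with probability at most $12\log k/\Gamma\le1/8$. Outside this event, (11) gives the inequality in (c).

Lemma 4 and Proposition 3 now give, for some $o$,
$$\frac1{6400\log k}\le C\big(D_n(\lambda_o)+\max_y\lambda_o(y)\big)\le C\,(\kappa_n(b)+1)\,\frac2\Gamma .\qquad∎$$

*The learner.* Take $\Gamma=C'(\kappa_n(b)+1)\log k$ with a sufficiently large universal $C'$. By the Claim, every nonempty set of nodes contains a node $(v,y)$ of degree less than $\Gamma b_y$. For each $T$, fix an order in which all nodes are removed one at a time by this rule.

Given a sample and a test point $x$, output the observed label if $x$ occurs in the sample. Otherwise, let $T$ consist of $x$ and the sample points. Among the patterns $v$ on $T$ consistent with the sample, choose the one whose node $(v,v(x))$ is removed last, and output $v(x)$. If there is no such pattern, output a fixed label.

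Consider any $n+1$ realizable examples, forming a pattern $v$, and hold out each in turn. A mistake at $x$ with true label $y$ means that $(v,y)$ still had a neighbor in direction $x$ when it was removed. Repeated points cause no mistakes. So there are fewer than $\Gamma b_y$ mistakes on class $y$. Exchangeability gives $\mathbb E\,e_y(\hat h)\le\Gamma b_y/(n+1)$. ∎

### B.5 Proof of Theorem 3

We use the following result of Aden-Ali et al. (2023). Suppose that a symmetric prediction rule has total leave-one-out loss at most $M$ on every realizable sample of size at most $n$, for a loss in $[0,1]$. Then, with probability at least $1-\delta$, the predictors trained on the prefixes of lengths $n/4,\dots,n-1$ have average risk at most $C(M+\log(2/\delta))/n$. We may assume that $4$ divides $n$, by discarding examples and adjusting $C$.

The rule of Appendix B.4 is symmetric. Apply this result to it once for each $y$, with the loss that counts mistakes on class $y$, with $M=\Gamma b_y$, and with failure probability $\delta/k$.

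Output the plurality vote of the prefix predictors, corrected on the training points. Whenever the vote is wrong, at least half of the voters are wrong. A union bound over $y$ proves the first statement.

For the converse, let $s=\lfloor k/2\rfloor$ and $\mathcal X=\{0,\dots,s\}$. Let $\mathcal H$ contain all $h$ with $h(0)=1$ and $h(i)\in\{2i-1,2i\}$ for $i\ge1$. The point $0$ cannot be a needle, because its label never changes. So the needles of any $q$ have distinct labels, and $\kappa_n(\mathbf 1)\le1$.

Give each $i\ge1$ mass $\log s/(4n)$, put the remaining mass on $0$, and draw the target uniformly. Each $i\geq1$ is unseen with probability at least $s^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, for large $k$ at least three points are unseen with probability at least $3/4$.

The learner then mislabels one of them with conditional probability at least $7/8$. Hence, for some target, $\max_ye_y(\hat h)\ge\log s/(4n)$ with probability greater than $1/2$. ∎

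## C Appendix: Proofs for Section 3

### C.1 Proof of Proposition 1

For an edge $x$, let $\beta_x$ be the smaller weight of its endpoints. In a needle cube, every $x\in\mathrm{Alt}_c(q)$ is itself a needle of some element of $Q$, so $\lambda(f(x))\ge w_c$. Therefore
$$w_c\le\sum_{x\in\mathrm{Alt}_c(q)}\min\{\lambda(g(x)),w_c\}\le\sum_{x\in X_c}\beta_x .$$
Together with (1), this gives $\frac12(\sum_x\beta_x-\lambda_{\max})\le D_n(\lambda)\le\sum_x\beta_x$. Finally,
$$\sum_x\beta_x=\int_0^\infty\big|E(\{y:\lambda(y)>t\})\big|\,dt\le\rho\,\langle\lambda,b\rangle .$$
Equality is approached as $\lambda$ tends to the indicator of a maximizing set $A$. ∎

### C.2 Proof of Proposition 2

The upper bound is the support vector argument of Vapnik & Chervonenkis (1974). Output the parameter vector of least norm for which every training label wins with margin at least $1$. By the optimality conditions and Carathéodory's theorem for cones, at most $k(d+1)$ constraints determine this vector. Removing an example that supplies none of them leaves it unchanged. So there are at most $k(d+1)$ leave-one-out mistakes among $n+1$ examples.

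For the lower bound, name the labels $0,\dots,k-1$ and let $r=\lfloor d/2\rfloor-1\ge1$. Use the points
$$x_{i,t}=(i,\ i^2,\ t,\ t^2,\dots,t^{2r}),\qquad0\le i<k,\quad0\le t\le rk,$$
padded with a zero if $d$ is odd. For $r$-element sets $\sigma_1,\dots,\sigma_{k-1}\subseteq\{1,\dots,rk\}$, define the scores
$$s_0=0,\qquad s_j(x_{i,t})=\prod_{u\in\sigma_j}(t-u)^2-\tfrac12-B\,(i-j)^2\quad(j\ge1).$$
These are affine functions of the point. For large $B$ and $j\ge1$, the point $x_{j,t}$ has label $0$ if $t\in\sigma_j$, and label $j$ otherwise. Each $x_{i,0}$ has label $i$, including $i=0$.

For each $j\ge1$, split $x_{j,1},\dots,x_{j,rk}$ into $r$ blocks of $k$ points. Take $f=0$ and $g=j$ on these blocks, and let $Q$ be the full product. This is a needle cube on $k(k-1)r\le n$ points, and every $h_q$ uses each label exactly $(k-1)r$ times. Let $P_0$ be uniform on the $k$ examples $(x_{i,0},i)$. Then every $P_q$ in Lemma 3 has equally likely classes.

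Take $\lambda(0)=k-1$ and $\lambda(j)=1$ otherwise. Each of the $(k-1)r$ blocks has value $k-1$, and $\sum_y\lambda(y)=2(k-1)$. By Lemma 3, some $q$ and $y$ satisfy
$$\mathbb E\,e_y(\hat h)\ge\frac{(k-1)r}{16(n+1)}.$$
Dividing by $P(Y=y)=1/k$ completes the proof. ∎

## D Appendix: Proofs for Section 4

### D.1 Proof of Corollary 1

Fix the super-sample. The learner interpolates, so $\Delta_yL_i\in\{0,1\}$ for one value of $U_i$, and $\Delta_yL_i\in\{0,-1\}$ for the other. Let $u,u'$ be the two conditional probabilities of a nonzero value.

A nonzero value reveals $U_i$, so the mutual information is at least $\frac{u+u'}2\log2$. It is also a Jensen–Shannon divergence, hence at most $\log2$ times the total variation distance (Lin, 1991). That distance is $\max\{u,u'\}\le u+u'$.

The average of $(u+u')/2$ over super-samples is $\mathbb E\,e_y(\hat h)$. Thus
$$n\log2\cdot\mathbb E\,e_y(\hat h)\ \le\ \mathcal I_y\ \le\ 2n\log2\cdot\mathbb E\,e_y(\hat h),$$
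and Theorem 2 applies. ∎

### D.2 Proof of Theorem 4

The lower bound is Theorem 1. For the upper bound, fix $T$ with $|T|\le n+1$ and consider a finite game. For each $x\in T$ and each $x$-line of patterns, the learner chooses a label for $x$. The adversary chooses a pattern $v$, and receives $\lambda(v(x))$ for each $x$ at which the choice on its line is wrong.

By the minimax theorem, there is a distribution $\nu$ of patterns for which the value of the game is
$$F_0=\sum_x\sum_{x\text{-lines }L}\Big(\sigma_L-\max_{v\in L}s_{x,v}\Big),\qquad s_{x,v}=\lambda(v(x))\,\nu(v),\quad\sigma_L=\sum_{v\in L}s_{x,v}.$$
Suppose $F_0>0$. On each line with $\sigma_L>0$, give every ordered pair $v\ne v'$ the mass $s_{x,v}s_{x,v'}/\sigma_L$. The total mass is
$$F=\sum_{x,L}\Big(\sigma_L-\sum_{v\in L}s_{x,v}^2/\sigma_L\Big)\ge F_0 .$$
Normalizing gives an exchangeable pair $(V,V')$ with $\phi(o,x,y)\le\lambda(y)\,\nu(o,x,y)/F$. So Lemma 4 applies with $c_y=\lambda_o(y)=\lambda(y)/F$. Proposition 3 and the homogeneity of $D_n$ give
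$$F_0\le F\le C\,(D_n(\lambda)+\lambda_{\max})\log k .$$

The learner memorizes its sample. At a new point, it plays an optimal mixed strategy for the set consisting of that point and the sample points. By exchangeability, its expected weighted error is at most $C(D_n(\lambda)+\lambda_{\max})\log k/(n+1)$. ∎
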